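# The Best Rate of Local, Delay-Tolerant, One-Parameter Linear Message Passing for Attractive Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**The linear coordinate-descent (LiCD) algorithm of Zhang and Heusdens was designed to approach the speed of min-sum while sending one parameter per message instead of two. In this letter, we determine how far that design can be taken. We consider all linear time-invariant rules that send one parameter per message, compute their coefficients from the computation tree of depth $k$, and converge on walk-summable problems under arbitrary, possibly out-of-order, delays. Nodes may have any finite memory. We prove that one explicit rule has the smallest convergence factor in this class on every walk-summable matrix with nonpositive off-diagonal entries. LiCD belongs to the class with $k=1$. On $d$-regular graphs with equal attractive weights, its spectral gap can be improved by a factor approaching $1+1/d$, and by no more. With unequal weights, the possible improvement is unbounded. For every $k$, there are problems on which the factor of min-sum is arbitrarily close to 0 while the best factor in the class is arbitrarily close to 1.**

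## 1 Introduction

We study distributed methods for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top Jx-h^\top x,\tag{1.1}$$

where $J=I-R$ is symmetric and positive definite with unit diagonal. The nonzero entries of $R$ define a graph $G=(V,E)$, which we take to be connected. Node $j$ must compute its entry of $x^*=J^{-1}h$ by exchanging messages with its neighbors. A bar over a matrix denotes entrywise absolute value. The matrix $J$ is *walk-summable* if $\rho(\bar R)<1$ and *attractive* if $R\ge0$.

The Jacobi algorithm solves walk-summable problems with one parameter per message (Bertsekas & Tsitsiklis, 1997). The min-sum algorithm also solves them, often much faster, but sends two (Malioutov, Johnson, & Willsky, 2006; Moallemi & Van Roy, 2009). Zhang and Heusdens (2012a) asked whether one parameter can give a speed comparable to that of min-sum in general. Their LiCD algorithm is linear and time-invariant, and each node needs only its own row of $J$. They proved synchronous and asynchronous convergence for walk-summable $J$, and observed speeds close to those of min-sum on graphs with many cycles.

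Later work extended convergence beyond walk-summability by feedback or reweighting (Zhang & Heusdens, 2012b, 2014; Ruozzi & Tatikonda, 2013). Rate guarantees are known for min-sum (Zhang, Cai, & Fu, 2020) and for combinations of min-sum with block Jacobi updates (Ding, Maros, & Scutari, 2025). These results concern particular algorithms. Lower bounds for classes of algorithms are known for averaging without memory (Olshevsky & Tsitsiklis, 2010) and for iterations tuned only by spectral bounds (Sarlette, 2014; Arjevani & Shamir, 2016). They are worst-case bounds, and they do not cover nodes that both have memory and adapt their coefficients to nearby weights.

In this letter, we find the exact optimum, matrix by matrix, in a class containing Jacobi and LiCD. The class consists of the linear time-invariant one-parameter rules that tolerate arbitrary delays and whose coefficients depend on the computation tree of depth $k$. No continuity or boundedness of this dependence is assumed. The optimal rule runs the precision recursion of min-sum for $k$ steps, freezes it, and corrects the linear messages so that the solution remains exact. We call it the truncated-precision (TP) algorithm. Our main result, theorem 2, is that no rule in the class has a smaller convergence factor on any attractive walk-summable matrix.

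The form of TP has precedents. It is a Schwarz iteration with Robin transmission conditions and one node per subdomain (Gander, 2006; for asynchronous versions, see Garay, Magoulès, & Szyld, 2022). Taking such conditions from truncated Schur complements is the idea of patch substructuring (Gander, Halpern, Magoulès, & Roux, 2007). The link between zero precisions and Jacobi appears in Shental, Siegel, Wolf, Bickson, and Dolev (2008). Our contribution is the matching lower bound. It rests on the fact that a node cannot exclude that the problem is almost singular because of weights it does not see. This restricts what its messages can represent, and it forces all its impulse responses to be nonnegative.

Section 2 defines the class and the TP algorithm, and section 3 proves that TP converges. Section 4 proves the lower bound. Section 5 compares the optimum with LiCD and min-sum, and section 6 concludes.

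## 2 Linear One-Parameter Message Passing

We write $N(j)$ for the neighbors of $j$ and $[j,i]$ for the edge directed from $j$ to $i$. We use the Perron-Frobenius theorem freely (Horn & Johnson, 1990). In particular, an attractive $J$ is walk-summable exactly when it is positive definite, and then all entries of $J^{-1}$ are positive.

**2.1 Message-Passing Framework.** Fix $k\ge1$. The *view* of node $j$ is its computation tree of depth $k$: the tree of nonbacktracking walks from $j$ of length at most $k$, with weights inherited from $R$. Each node orders its incident edges arbitrarily, and the view records these orders at depths less than $k$. For $k=1$, the view is the list of nonzero entries in row $j$ of $R$.

**Definition 1.** *A rule of horizon $k$ assigns to each view a finite-dimensional real linear system, which a node $j$ with that view executes:*

$$\begin{aligned}
s_j^{(t+1)}&=A_js_j^{(t)}+B_j\big(\beta_{vj}^{(\tau_{vj}(t))}\big)_{v\in N(j)}+c_jh_j,\\
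\big(\beta_{ji}^{(t)}\big)_{i\in N(j)}&=W_js_j^{(t)}+c_j'h_j,\qquad
\hat x_j^{(t)}=o_j^\top s_j^{(t)}+c_j''h_j .
\end{aligned}\tag{2.1}$$

*Here $s_j$ is the state, $\hat x_j$ is the estimate, and $\beta_{ji}\in\mathbb R$ is the message from $j$ to $i$.*

The integer time stamps satisfy $\tau_{vj}(t)\le t$ and $\tau_{vj}(t)\to\infty$. Messages with negative stamps are part of the initial data. Without delays, $\tau_{vj}(t)=t$, and the stacked state obeys $s^{(t+1)}=As^{(t)}+Ch$. We call $\rho(A)$ the *convergence factor* of the rule on $J$.

**Definition 2.** *A rule converges under delays on $J$ if, for all $h$, initial data, and time stamps, the state tends to a limit depending only on $h$, and $\hat x^{(t)}\to J^{-1}h$. A test tree is an attractive positive-definite problem whose graph is a tree. A rule is admissible if it converges under delays on every test tree.*

Thus we require robustness only on test trees, and we measure speed without delays.

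If $\rho(\bar A)<1$, the iteration $s\leftarrow As+Ch$ converges to its fixed point even when updates use outdated components, provided that their time stamps tend to infinity (Chazan & Miranker, 1969; Bertsekas & Tsitsiklis, 1997, chap. 6). Lemma 4 of Zhang and Heusdens (2012a) states that $\rho(\bar A)<1$ for LiCD on every walk-summable $J$. Hence LiCD, like Jacobi, is an admissible rule of horizon 1.

**2.2 Updating Expressions of the TP Algorithm.** The precision recursion of min-sum is

$$\mu_{ji}^{(0)}=0,\qquad \mu_{ji}^{(l+1)}=\frac{R_{ij}^2}{1-\sum_{v\in N(j)\setminus i}\mu_{vj}^{(l)}}.\tag{2.2}$$

Write $\mu=\mu^{(k)}$, and set

$$P_j=1-\sum_{v\in N(j)}\mu_{vj},\qquad \sigma_{ji}=\frac{\mu_{ji}}{R_{ij}},\qquad \theta_{ij}=R_{ij}(1-\sigma_{ij}\sigma_{ji}).$$

For a vector $x$, let $Y_{ji}(x)=R_{ij}x_j-\mu_{ji}x_i$. Direct substitution gives

$$P_jx_j=(Jx)_j+\sum_{v\in N(j)}Y_{vj}(x),\qquad Y_{ji}(x)=\theta_{ij}x_j-\sigma_{ji}Y_{ij}(x).\tag{2.3}$$

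The TP algorithm iterates these identities:

$$\hat x_j^{(t)}=\frac{h_j+\sum_{v\in N(j)}y_{vj}^{(t)}}{P_j},\qquad y_{ji}^{(t+1)}=\theta_{ij}\hat x_j^{(t)}-\sigma_{ji}y_{ij}^{(t)}.\tag{2.4}$$

Node $j$ stores the values $y_{vj}$ and sends the right-hand side of the second equation to $i$. Its coefficients depend only on its view, so TP has horizon $k$. The only possibly nonzero entries of its iteration matrix $M$ are

$$M_{ji,vj}=\frac{\theta_{ij}}{P_j}\quad(v\ne i),\qquad M_{ji,ij}=\frac{R_{ij}}{P_j}\left(1-\frac{\mu_{ji}^{(k)}}{\mu_{ji}^{(k+1)}}\right).\tag{2.5}$$

**2.3 Computational Complexity.** Computing the coefficients takes $k-1$ preliminary rounds with one parameter per message. After that, a node of degree $d$ performs $2d$ additions and $2d+1$ multiplications per iteration. The counts reported for LiCD are $3d+1$ and $2d$.

## 3 Convergence of the TP Algorithm

We first control the truncated precisions.

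**Lemma 1.** *Let $J$ be walk-summable and $\xi=(I-\bar R)^{-1}\mathbf 1>0$. For all $l\ge0$, recursion 2.2 is well defined, and*

$$\mu_{ji}^{(l)}\xi_i<|R_{ij}|\xi_j,\qquad 0\le\mu_{ji}^{(l)}\le\mu_{ji}^{(l+1)}.$$

*The last inequality is strict exactly when some nonbacktracking walk of length $l$ starts at $j$ and does not begin with $[j,i]$. Moreover, $P_j\ge1/\xi_j$ and $\mu_{ij}\mu_{ji}<R_{ij}^2$.*

**Proof.** The first inequality holds for $l=0$. If it holds for $l$, then

$$\Big(1-\sum_{v\in N(j)\setminus i}\mu_{vj}^{(l)}\Big)\xi_j\ \ge\ \xi_j-\sum_{v\in N(j)\setminus i}|R_{vj}|\xi_v=1+|R_{ij}|\xi_i ,$$

which gives it for $l+1$. Summing over all neighbors instead gives the bound on $P_j$. Multiplying the inequalities for $[j,i]$ and $[i,j]$ gives the bound on $\mu_{ij}\mu_{ji}$. The remaining claims follow by induction, because $\mu^{(1)}>\mu^{(0)}$ and recursion 2.2 is strictly increasing in each argument. ∎

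We write $\lambda_k(J)=\rho(\bar M)$.

**Theorem 1.** *For every walk-summable $J$, the TP algorithm converges under delays, and its convergence factor is at most $\lambda_k(J)<1$. The number $\lambda_k(J)$ depends only on $\bar R$. If $J$ is attractive, then $M\ge0$ and the factor equals $\lambda_k(J)$.*

**Proof.** By lemma 1, the entries in equation 2.5 are $R_{ij}$ times nonnegative numbers that depend only on $\bar R$. Hence $\bar M$ is the TP matrix of the attractive problem $I-\bar R$. For that problem, $y=Y(\xi)$ is positive, and equation 2.3 gives

$$y_{ji}=(\bar My)_{ji}+|\theta_{ij}|/P_j>(\bar My)_{ji}.$$

Therefore $\rho(\bar M)<1$. For the original problem, equation 2.3 shows that $Y(x^*)$ is a fixed point with estimate $x^*$. The criterion in section 2.1 completes the proof. ∎

By lemma 1, $M$ has a limit as $k\to\infty$. In the limit, the entries $M_{ji,ij}$ vanish, and the others become $R_{ij}/(1-\sum_{v\in N(j)\setminus i}\mu_{vj}^{(\infty)})$. This is the linear part of min-sum at its limiting precisions. Its spectral radius is the asymptotic convergence factor of min-sum (Moallemi & Van Roy, 2009; Johnson, Chernyak, & Chertkov, 2009). For attractive $J$, that factor is thus $\lambda_\infty=\lim_k\lambda_k$.

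## 4 A Matching Lower Bound

In this section, we fix an admissible rule of horizon $k$ and an attractive walk-summable $J$. We constrain the coefficients used on $J$ by reproducing its views inside test trees. When working in a test tree, we also write $J$ and $R$ for its matrices.

**4.1 Consequences of Delay Tolerance.** Partition the nodes of a graph into sets called *units*, and call the directed edges between different units *links*. With no delays inside it, a unit is a linear system like equation 2.1 whose inputs and outputs are links. Assembling these systems gives

$$A=A_0+BW,$$

where $A_0$ is block diagonal and describes the units in isolation, $W$ produces the link messages, and $B$ receives them. The impulse responses are $K^{[t]}=WA_0^{t-1}B$ for $t\ge1$. When $\rho(A_0)<1$, put

$$K=\sum_{t\ge1}K^{[t]},\qquad K^{\rm abs}=\sum_{t\ge1}\overline{K^{[t]}}.$$

**Lemma 2.** *For every partition of a test tree, $\rho(A_0)<1$ and $\rho(K^{\rm abs})<1$.*

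**Proof.** See the appendix. ∎

Consequently, the limiting outputs and estimates of a unit are linear functions of its limiting inputs and its part of $h$. These functions depend only on the coefficients in the unit. If $h$ vanishes on the unit, its block of $K$ maps its inputs to its outputs.

We also need some facts about trees. Deleting an edge $(i,j)$ of a test tree leaves two *branches*, $T_i$ and $T_j$, rooted at $i$ and $j$. Let $\nu(T_j)=R_{ij}^2\,[J_{T_j}^{-1}]_{jj}$, where $J_{T_j}$ is the principal submatrix on $T_j$.

1. If $Jx$ vanishes on $T_j$, then $R_{ij}x_j=\nu(T_j)x_i$.
2. Two positive-definite branches joined by $(i,j)$ form a test tree if $\nu(T_i)\nu(T_j)<R_{ij}^2$. Positive-definite branches attached to a common node form one if their values of $\nu$ sum to less than 1.
3. The branch of a computation tree that starts at $j$, leads away from $i$, and is truncated at depth $k-1$ has $\nu=\mu_{ji}$.
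4. By attaching one leaf at any chosen node of a branch, we can raise $\nu$ to any larger value while keeping the branch positive definite.

The first three facts follow by taking Schur complements. For the fourth, increase the new weight from zero until the branch becomes singular. The null vector is then positive, so $\nu$ increases continuously to infinity. Finally, every finite subtree of a computation tree of $J$ is a test tree, because the lift of $\xi$ satisfies $R\xi<\xi$ on it.

**4.2 What a Message Represents.** Call $[j,i]$ *long* if some nonbacktracking walk of length $k$ starts at $j$ and does not begin with $[j,i]$. Otherwise, call it *short*. An edge of $G$ is a *core edge* if both its directions are long.

The *edge view* of $(i,j)$ consists of the edge and the two branches of the computation tree at its ends, each truncated at depth $k-1$. It includes the edge orders at depths less than $k-1$. Both endpoints can read it from their own views.

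**Lemma 3.** *Let $(i,j)$ be a core edge. There are constants $a_{ji},b_{ji}$, not both zero and not of opposite signs, with the following property. In every test tree containing an edge with the same edge view, and for every $h$, the limiting message on the copy of $[j,i]$ is*

$$\beta_{ji}=a_{ji}Y_{ji}(x)+b_{ji}Y_{ij}(x),\tag{4.1}$$

*where $x$ is the solution on that tree.*

**Proof.** Take such a tree, with units $T_i$ and $T_j$. Let $\mathcal Q$ be the space of limiting quadruples $(x_i,x_j,\beta_{ij},\beta_{ji})$ as $h$ varies.

By lemma 2, the pair $(\beta_{ij},h_{T_j})$ linearly determines $\beta_{ji}$ and the solution on $T_j$. Row $j$ of $Jx=h$ then determines $x_i$. For the unit vector $h=e_i$, we have $h_{T_j}=0$ and $x_j>0$. Therefore,

$$\beta_{ij}\ne0\quad\text{when }h=e_i.\tag{4.2}$$

It follows that every $h$ supported on $T_i$ produces a multiple of the quadruple for $e_i$. The same holds for $T_j$ and $e_j$, so these two quadruples span $\mathcal Q$. Their first two coordinates are the columns of a principal $2\times2$ submatrix of $J^{-1}$ and are independent. Hence both messages are linear functions of $(x_i,x_j)$.

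Equation 4.2 also shows that every pair $(\beta_{ij},h_{T_j})$ occurs. Thus $\mathcal Q$ is determined by $R_{ij}$ and by the weights and coefficients in $T_j$. None of these changes if $T_i$ is cut back to depth $k-1$. By symmetry, we may then cut back $T_j$ as well. So $\mathcal Q$ depends only on the edge view. Since $\mu_{ij}\mu_{ji}<R_{ij}^2$, the pair $(Y_{ji},Y_{ij})$ is a coordinate system for $(x_i,x_j)$. This proves equation 4.1.

It remains to show that neither message vanishes on the quadrant $Y_{ji}>0$, $Y_{ij}>0$. A point of this quadrant has $x_i,x_j>0$, and $\nu=R_{ij}x_j/x_i$ satisfies

$$\nu>\mu_{ji},\qquad \nu\mu_{ij}<R_{ij}^2 .$$

Start from the edge view, and attach a leaf to a node of depth $k-1$ in $T_j$ so that $\nu(T_j)=\nu$. Such a node exists because $[j,i]$ is long. The result is a test tree with the same edge view. By fact 1, its solution for $h=e_i$ is proportional to the chosen point at $i$ and $j$. Equation 4.2 shows that $\beta_{ij}$ does not vanish at that point. Exchanging $i$ and $j$ gives the claim for $\beta_{ji}$. ∎

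The sender and receiver of a message can both negate it, according to the edge view, without changing the state dynamics. We may therefore assume that $a_{ji},b_{ji}\ge0$ on all core edges.

**4.3 Positivity of the Impulse Responses.** We first set aside the edges outside the core. If $[j,i]$ is short, then $(i,j)$ is a bridge whose side at $j$ is a tree of depth at most $k-1$. All edges of that tree directed toward $i$ are short too. By lemma 1 and equation 2.5, the row of $M$ for any of these edges, or for $[j,i]$, involves only such edges farther from $i$. So $[j,i]$ lies on no cycle of the digraph of $M$. Neither does $[i,j]$, since a cycle must recross the bridge. Hence $\lambda_k(J)$ is the spectral radius of $M$ restricted to directed core edges. If there are none, it is zero.

Suppose that there are core edges. For a node $j$ incident to one, let $C(j)$ be its set of neighbors along core edges. For any other neighbor $w$, the edge $[j,w]$ is long, so $[w,j]$ is short. The *cluster* of $j$ consists of $j$ and the trees behind these short edges. The clusters partition $G$, and we use them as units. If $G$ has no leaves, all edges are core edges and all clusters are single nodes.

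Let $K_j^{[t]}$, $K_j$, and $K_j^{\rm abs}$ denote the blocks belonging to the cluster of $j$, with rows and columns indexed by $C(j)$. Let $M_j=(M_{ji,vj})_{i,v\in C(j)}$. All entries of $M_j$ are positive.

**Lemma 4.** *Each cluster is stable in isolation, and for every $y\in\mathbb R^{C(j)}$,*

$$K_j\big(a_{vj}y_v+b_{vj}(M_jy)_v\big)_{v}=\big(a_{jv}(M_jy)_v+b_{jv}y_v\big)_{v}.\tag{4.3}$$

*Moreover, $K_j^{[t]}\ge0$ for every $t\ge1$.*

**Proof.** Regard the view of $j$ as a test tree. It contains the cluster and one branch $T_v$ for each $v\in C(j)$. The views of the nodes in the cluster and the edge views of its core edges are the same as in $G$. This remains true if we attach a leaf in each $T_v$ to a node at distance $k$ from $j$. Lemma 2 gives stability.

Given $y$, set

$$x_j=\frac1{P_j}\sum_{v\in C(j)}y_v,\qquad x_v=\frac{y_v+\mu_{vj}x_j}{R_{vj}}\quad(v\in C(j)).$$

Extend $x$ to the other nodes of the cluster by solving $Jx=0$ there, and arbitrarily elsewhere. Facts 1 and 3 give $Y_{wj}(x)=0$ for $w\in N(j)\setminus C(j)$. We have $Y_{vj}(x)=y_v$ for $v\in C(j)$, so equation 2.3 gives $(Jx)_j=0$ and $Y_{jv}(x)=(M_jy)_v$. Apply lemma 3 with $h=Jx$, which vanishes on the cluster. This proves equation 4.3.

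Now take $y=\mathbf 1$, and write equation 4.3 as $K_jp=q$. Both $p$ and $q$ are positive. For $0<\alpha<1$, extend each $T_v$ by a leaf as above, so that

$$\nu(T_v)=\mu_{vj}+\alpha P_j/|C(j)|.$$

The values of $\nu$ over all branches at $j$ sum to $1-(1-\alpha)P_j<1$, so this is a test tree. Use the cluster and the branches $T_v$ as units. Let $g_v$ be the scalar block of $K$ for $T_v$. The matrix $K^{\rm abs}$ has two off-diagonal blocks: $K_j^{\rm abs}$ and a diagonal matrix that dominates $\operatorname{diag}|g_v|$. Lemma 2 therefore gives

$$\rho\big(K_j^{\rm abs}\operatorname{diag}|g_v|\big)<1 .$$

For $h=e_j$, we have $g_v=\beta_{vj}/\beta_{jv}$, and the solution satisfies $x_v/x_j=\nu(T_v)/R_{vj}$. As $\alpha\to1$, this ratio tends to its value for the vector $x$ constructed from $y=\mathbf 1$. The constants in lemma 3 do not depend on $\alpha$, so $g_v\to p_v/q_v$. With $\Gamma=\operatorname{diag}(p_v/q_v)$, we obtain

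$$\rho(K_j^{\rm abs}\Gamma)\le1,\qquad K_j^{\rm abs}\Gamma q=K_j^{\rm abs}p\ \ge\ K_jp=q.\tag{4.4}$$

The digraph of $K_j^{\rm abs}$ is strongly connected. To see this, take distinct $v,w\in C(j)$ and $h=e_w$ in one of these trees. The limiting link messages are $\sum_{m\ge0}K^m\kappa$, with $\kappa$ supported on $[w,j]$. If there were no path from $w$ to $v$, the input to $T_v$ would be zero, contradicting $x_v>0$.

Thus $K_j^{\rm abs}\Gamma$ has a positive left Perron vector. Multiplying by it shows that the second relation in equation 4.4 is an equality. Since $p>0$ and $K_j^{\rm abs}\ge K_j$, we get $K_j^{\rm abs}=K_j$. Every $K_j^{[t]}$ is therefore nonnegative. ∎

**4.4 Optimality of the TP Algorithm.** We can now compare the given rule with TP.

**Theorem 2.** *On every attractive walk-summable matrix $J$, every admissible rule of horizon $k$ has convergence factor at least $\lambda_k(J)$. The TP algorithm attains this value for all such $J$ simultaneously.*

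**Proof.** Attainment is theorem 1. For the lower bound, we may assume $\lambda=\lambda_k(J)>0$. Let $y\ge0$ be an eigenvector, with eigenvalue $\lambda$, of $M$ restricted to the directed core edges. Since $M_{ji,ij}>0$ on these edges, $y$ is positive in both directions of some edge. Define

$$u_{ji}=a_{ji}y_{ji}+\lambda b_{ji}y_{ij}.$$

Then $u\ge0$ and $u\ne0$. Apply equation 4.3 to the vector $(y_{vj})_{v\in C(j)}$, whose image under $M_j$ is $(\lambda y_{jv})_v$. Because $\lambda<1$,

$$(Ku)_{ji}=\lambda a_{ji}y_{ji}+b_{ji}y_{ij}\ \ge\ \lambda u_{ji}.\tag{4.5}$$

Put $K(\zeta)=\sum_{t\ge1}K^{[t]}\zeta^t$. Expanding the powers of $A=A_0+BW$ gives the identity of formal power series

$$\sum_{t\ge1}WA^{t-1}B\,\zeta^t=\sum_{m\ge1}K(\zeta)^m.\tag{4.6}$$

By lemma 4, all terms on the right are nonnegative. The identity therefore holds for every $\zeta>0$, with infinite values allowed.

At $\zeta=1/\lambda>1$, we have $K(\zeta)\ge\zeta K$. Equation 4.5 gives $K(\zeta)^mu\ge u$ for all $m$, so the series 4.6 diverges. If $\rho(A)$ were less than $\lambda$, its left-hand side would converge. ∎

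**Remark 1.** Jacobi and LiCD are admissible, and a rule of horizon $k$ also has horizon $k+1$. For attractive walk-summable $J$, it follows that

$$\lambda_\infty\le\dots\le\lambda_2\le\lambda_1\le\min\{\rho(R),\lambda_{\rm LiCD}\},$$

where $\lambda_{\rm LiCD}$ is the factor of LiCD. We do not claim optimality on individual matrices with mixed signs. However, for each $\bar R$ with $\rho(\bar R)<1$, theorems 1 and 2 show that TP minimizes the worst factor over all choices of signs.

## 5 Comparison with LiCD and Min-Sum

**5.1 Regular Graphs.** Let $G$ be $d$-regular with $d\ge2$ and $R_{ij}=r>0$ on every edge, and put $\rho=dr<1$. All $\sigma_{ji}$ equal $\sigma_k$, where

$$\sigma_0=0,\qquad \sigma_{l+1}=\frac r{1-(d-1)r\sigma_l}.$$

The matrix $M$ is nonnegative with constant row sums. So is the LiCD matrix, each row of which has $d-1$ entries $r/(1-r^2)$ and $d-1$ entries $r^2/(1-r^2)$. Computing the row sums gives

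$$1-\lambda_k=(1-\rho)\frac{1+\sigma_k}{1-\rho\sigma_k},\qquad 1-\lambda_{\rm LiCD}=\frac{1-\rho}{1-r}.\tag{5.1}$$

At $r=1/d$, induction gives $\sigma_k=k/(k+1)$ for $d=2$, and $\sigma_k=\frac{(d-1)^k-1}{(d-1)^{k+1}-1}$ for $d\ge3$. The limit $\sigma_\infty$ is the smaller root of $(d-1)r\sigma^2-\sigma+r=0$. Table 1 lists the resulting speed-ups.

Table 1: Speed-Up over Jacobi, $\lim_{\rho\to1}(1-\lambda)/(1-\rho)$, for an Algorithm with Factor $\lambda$.

| Algorithm | $d=2$ | $d\ge3$ |
|---|---|---|
| LiCD | $2$ | $d/(d-1)$ |
| Best admissible rule of horizon 1 | $3$ | $(d+1)/(d-1)$ |
| Best admissible rule of horizon $k$ | $2k+1$ | $\big(d-2(d-1)^{-k}\big)/(d-2)$ |
| Min-sum | $\infty$ | $d/(d-2)$ |

Within its own class, LiCD can therefore be improved on these problems by exactly

$$\frac{1-\lambda_1}{1-\lambda_{\rm LiCD}}=\frac{1-r^2}{1-dr^2},$$

which increases to $1+1/d$ as $\rho\to1$. For $d\ge3$, LiCD and min-sum differ in Table 1 by a factor of at most 2. This is consistent with the observations of Zhang and Heusdens (2012a).

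Cycles behave differently. There, $1-\lambda_k\le(2k+1)(1-\rho)$, whereas

$$\lambda_\infty=\frac{1-\sqrt{1-\rho^2}}{\rho},\qquad 1-\lambda_\infty\sim\sqrt{2(1-\rho)} .$$

An admissible rule thus needs a horizon of order at least $(1-\rho)^{-1/2}$ to come within a constant factor of the speed of min-sum.

**5.2 Paths and General Graphs.** On a path with at most $2k+1$ nodes, there is no core edge, and TP terminates in finitely many steps. One more node changes this for every linear rule, even if we give up both delay tolerance and the restriction to one parameter.

**Theorem 3.** *Allow the messages in definition 1 to be vectors of any finite length. Suppose that a rule of horizon $k$ converges without delays on every attractive positive-definite path with $2k+2$ nodes. Then the supremum of its convergence factors on these paths is 1.*

By contrast, min-sum solves each of these problems in $2k+1$ iterations.

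**Proof.** Give the first edge weight $a\in(0,1/2)$, the last edge weight $c$, and all other edges weight $1/2$. The first $k+1$ nodes do not see $c$, and the others do not see $a$. Let $\Phi(a)$ list the coefficients of the first $k+1$ nodes. It takes values in a countable disjoint union of Euclidean spaces, which has a countable base.

We claim that there are $a$ and a strictly increasing sequence $a_m\to a$ with $\Phi(a_m)\to\Phi(a)$. Otherwise, each $a$ would have a basic neighborhood $U$ of $\Phi(a)$ and a rational $q<a$ such that $\Phi$ avoids $U$ on $(q,a)$. The pair $(U,q)$ determines $a$, so the interval would be countable.

Choose $c$ so that the path with weights $(a,c)$ has $\rho(R)=1$. The paths with weights $(a_m,c)$ are positive definite, and all their coefficients converge. For each of them, correctness gives

$$J^{-1}=O(I-A)^{-1}C+F,$$

where $O$, $A$, $C$, and $F$ are polynomial in the coefficients. The left-hand side is unbounded as $m\to\infty$. The limit of $A$ must therefore have eigenvalue 1, and so $\rho(A)\to1$. ∎

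Such gaps persist on graphs with many cycles, including complete graphs.

**Corollary 1.** *Let $G$ be a connected graph and $\epsilon>0$.*

1. *If $G$ contains a path with three nodes, some attractive walk-summable $J$ with graph $G$ has $\lambda_{\rm LiCD}>1-\epsilon$ and $\lambda_1<\epsilon$.*
2. *If $G$ contains a path with $2k+2$ nodes, some attractive walk-summable $J$ with graph $G$ has $\lambda_\infty\le\lambda_{k+1}<\epsilon$, while every admissible rule of horizon $k$ has factor greater than $1-\epsilon$.*

**Proof.** Consider first the paths alone. On three nodes with equal weights $r<1/\sqrt2$, we have $\lambda_1=0$. The LiCD matrix has the eigenvalue $r^2/(1-r^2)$, coming from the two messages into the middle node, and this tends to 1 as $r\to1/\sqrt2$. On $2k+2$ nodes, we have $\lambda_{k+1}=0$, and theorem 3 applied to TP gives weights with $\lambda_k>1-\epsilon$.

Now give all other edges of $G$ weight $\delta>0$. The TP and LiCD matrices extend continuously to $\delta=0$. There, the rows of the added edges vanish, and the remaining diagonal block is the matrix of the path. The strict inequalities and walk-summability therefore persist for small $\delta$. Theorem 2 and remark 1 finish the proof. ∎

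**Remark 2.** Delay tolerance cannot be dropped from theorem 2. For $0\le\omega<1$, the classical momentum iteration

$$x^{(t+1)}=(1+\omega)(Rx^{(t)}+h)-\omega x^{(t-1)}$$

is a rule of horizon 1 that converges without delays whenever $\rho(R)<1$. Its entry in Table 1 would be $(1+\omega)/(1-\omega)$, which can be any large constant. Some restriction on the form of the updates is also needed, since min-sum itself can send its two parameters in alternate rounds.

## 6 Conclusion

We have determined the best convergence factor of local, linear, time-invariant, one-parameter message passing that tolerates arbitrary delays, on every attractive walk-summable matrix. It is attained by freezing the min-sum precisions at the available horizon and correcting the linear messages. Within this class, the general question of Zhang and Heusdens has a negative answer: no fixed horizon gives a speed comparable to that of min-sum on all problems.

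Our proof of theorem 2 uses out-of-order delivery and scalar messages. We do not know whether the same bound holds for rules that tolerate only in-order delays, or what the exact optimum is for linear messages with two or more parameters.

## Appendix: Proof of Lemma 2

The choice of delayed values by sign follows the necessity arguments of Chazan and Miranker (1969) and Khammash and Pearson (1991). Take $h=0$, and delay only the links. Admissibility implies that all states and messages tend to zero for every choice of initial data and time stamps.

**Stability of the units.** Suppose that the state matrix of a unit has a left eigenvector $w^*$ with eigenvalue $\gamma$, where $|\gamma|\ge1$. Let $\eta^{(t)}=w^*s^{(t)}$, where $s$ is the state of that unit. Then $\eta^{(t+1)}$ equals $\gamma\eta^{(t)}$ plus a linear combination of the delivered messages. Call an incoming link *relevant* if its coefficient is nonzero.

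Suppose that $|\eta^{(T)}|\ge1$, and continue without delays. If all relevant messages from time $T$ on were zero, $\eta$ would not tend to zero. So some relevant link carries a nonzero value. Since its messages tend to zero, it eventually has carried two different values with stamps at least $T$.

For the next $L$ steps, deliver one of these two values on that link, and hold all other links at fixed stamps at least $T$. The possible final values of $\eta$ are

$$\eta_L+\delta\sum_{m=0}^{L-1}\pm\gamma^m,$$

where $\delta\ne0$ is independent of $L$ and $\eta_L$ is independent of the signs. Their mean squared modulus is at least $|\delta|^2L$. For large $L$, some choice therefore restores $|\eta|\ge1$.

Start with $|\eta^{(0)}|\ge1$ and repeat. The stamps tend to infinity, but the state does not tend to zero. This contradiction proves $\rho(A_0)<1$.

**The absolute gain.** Suppose that $\rho(K^{\rm abs})\ge1$. Choose $v\ge0$, $v\ne0$, with $K^{\rm abs}v\ge v$. Say that a finite set of stamps has *level* $\ell$ if every link $f$ has two messages $\beta_f^+,\beta_f^-$ with stamps in the set and

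$$\beta_f^+-\beta_f^-\ge\ell v_f .$$

We choose the initial data so that $\{-2,-1\}$ has level 1.

Given a set of past stamps of level $\ell$, fix a link $e$. During a window of $L$ steps, deliver $\beta_f^+$ on link $f$ whenever the coefficient $K^{[t]}_{ef}$ through which that delivery enters the final value of $\beta_e$ is nonnegative. Otherwise, deliver $\beta_f^-$. Then run a second window with the opposite choices.

The units are stable and their inputs are bounded independently of $L$. Hence the effect of the state at the start of each window vanishes as $L\to\infty$. The difference between the two final values of $\beta_e$ tends to

$$\sum_fK^{\rm abs}_{ef}(\beta_f^+-\beta_f^-)\ \ge\ \ell v_e .$$

Treating the links $e$ in turn produces a new set of stamps of any prescribed level $\ell'<\ell$.

Repeat this stage with levels that stay above $1/2$, each time delivering only messages from the preceding stage. The stamps tend to infinity, but the messages on a link with $v_e>0$ do not converge. Hence $\rho(K^{\rm abs})<1$. ∎
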